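# Convex Elicitation of Discontinuous Real Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finocchiaro and Frongillo showed that, under mild smoothness, every continuous elicitable real property has a convex loss. In their setting each expected loss has a single well. We ask what convexity costs when there can be $m$ wells, so that the optimal report may jump. If the wells can be placed freely, the answer is a surrogate report of dimension exactly $2m-1$, over any outcome space and with no differentiability. The reason is that such a loss is always convex relative to a hidden Chebyshev system. Without free placement, two wells can force arbitrarily high dimension. Even so, analytic losses have finite-dimensional convex surrogates unless some expected loss is constant. For data in an interval of length $\ell>2$, the mode of a Gaussian kernel density needs $\Theta(\ell^2)$ dimensions, Cauchy location needs finitely many, and no finite number suffices for Tukey's biweight.

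## 1 Introduction

A loss function *elicits* the reports that minimize its expected value. These are the reports that empirical risk minimization aims for, and finding them is much easier when the loss is convex.

For real-valued reports, Finocchiaro and Frongillo [8] showed that convexity is essentially free, provided the property is continuous. Their proof finds one weight function that makes the identification functions of all outcomes increasing at once. Continuity matters because it rules out competing wells in the expected loss.

Many losses do have competing wells. Examples include the redescending losses of robust statistics and the kernel losses used to estimate modes. Their minimizers jump from one well to another, and no change of variable makes them convex. One may still hope for a convex loss on a larger report space, from which the original minimizer can be read off. How many dimensions does a loss with $m$ wells need?

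We show that the answer is exactly $2m-1$ whenever any $m$ intervals can serve as the wells. The surrogate report encodes $m$ candidate locations and $m-1$ weights, and the difficulty is to find coordinates for these in which every outcome has a convex loss. We obtain them from a structure theorem. Our hypotheses concern only the shapes of sublevel sets, yet they force the losses of all outcomes to be convex relative to a single Chebyshev system. This system takes the place of the weight function in [8]. We also show that counting wells alone gives no bound, and that nondegenerate analytic losses nevertheless need only finitely many dimensions.

Background comes first (§ 2), then the results (§ 3), the idea behind the structure theorem (§ 4), examples (§ 5), and open questions (§ 6). The Appendix contains the remaining proofs.

**Notation.** Reports lie in a compact interval $\mathcal R$ of positive length, and $C(\mathcal R)$ carries the supremum norm. Outcomes lie in a measurable space $\mathcal Y$, with distributions $\Delta(\mathcal Y)$. For a finitely supported signed measure $c$ on $\mathcal R$, we write $c[r]$ for its mass at $r$, and put $c(f)=\sum_r c[r]f(r)$ and $\|c\|=\sum_r|c[r]|$.

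## 2 Setting and Background

A loss $L:\mathcal R\times\mathcal Y\to\mathbb R$ is assumed bounded, continuous in $r$, and measurable in $y$. Put
$$L_p(r)=\mathbb E_{Y\sim p}L(r,Y),\qquad \Gamma(p)=\arg\min_{r\in\mathcal R}L_p(r),\qquad \mathcal F=\{L_p:p\in\Delta(\mathcal Y)\}.$$
The property $\Gamma$ is set-valued, and $\mathcal F$ is a convex subset of $C(\mathcal R)$.

**Definition 1.** A *convex surrogate of dimension $d$* consists of a convex set $C\subseteq\mathbb R^d$, a link $\psi:C\to\mathcal R$, and a function $L':C\times\mathcal Y\to\mathbb R$. Each $L'(\cdot,y)$ is convex, and each $L'(z,\cdot)$ is bounded and measurable. For every $p$, the function $L'_p$ must have a minimizer, and every minimizer $z$ must satisfy $\psi(z)\in\Gamma(p)$. The least such $d$ is $\mathrm{elic}_{\rm cvx}(\Gamma)$.

This is convex elicitation complexity [9, 10], with a restricted report domain allowed as in [8]. Our lower bounds apply to all convex surrogates. The ones we construct have a special form.

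**Definition 2.** A *lift of order $m$* assigns to each point $z$ of a convex set $C\subseteq\mathbb R^{2m-1}$ a probability measure $\nu_z$ on $\mathcal R$ with at most $m$ atoms. Every point mass must occur, and $L'(z,y):=\nu_z(L(\cdot,y))$ must be convex in $z$ for every $y$.

A lift satisfies $\min L'_p=\min L_p$, and $z$ minimizes $L'_p$ exactly when all atoms of $\nu_z$ lie in $\Gamma(p)$. If $\psi(z)$ is the leftmost heaviest atom, then
$$L_p(\psi(z))-\min L_p\le m\,\big(L'_p(z)-\min L'_p\big).\tag{1}$$
A lift is thus a convex surrogate with a linear regret bound.

**Definition 3.** A $2m$-dimensional subspace $U\subseteq C(\mathcal R)$ is a *Chebyshev space* if no nonzero member has $2m$ zeros. We always require $U$ to contain the constants.

The interpolation determinants of $U$ never vanish on increasing $2m$-tuples, so they have one sign. By cofactor expansion, each set $T=\{t_0<\dots<t_{2m}\}$ supports a unique measure $c_T$ with
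$$c_T(u)=0\ \ (u\in U),\qquad (-1)^ic_T[t_i]>0,\qquad \|c_T\|=1 .$$
A function $f$ is *$U$-convex* if $c_T(f)\ge0$ for all $T$, and *strictly* so if all these inequalities are strict. For the space of affine functions this is ordinary convexity.

### 2.1 Relevant prior work

Steinwart et al. [21] characterized the continuous elicitable real properties through identification functions. Our starting point is the following refinement.

**Theorem 1** (Finocchiaro and Frongillo [8]). *Let $\mathcal Y$ be finite, and let a continuous, nowhere-locally-constant real property on $\Delta(\mathcal Y)$ have a bounded oriented identification function $V$. Suppose each $V(\cdot,y)$ is continuous, continuously differentiable off a finite set, and nondecreasing near its zero. Then some $\lambda>0$ makes every $\lambda V(\cdot,y)$ increasing on the interior of the report interval, and the property has a convex loss.*

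Barczy and Páles [2] obtain such weights over general sample spaces under differentiability hypotheses. Quah and Strulovici [17] characterize when single crossing survives mixing, and Reid and Williamson [19] study convexification by a link for binary outcomes. All of this concerns one well.

For losses of general shape, Ramaswamy and Agarwal [18] bound the surrogate dimension by the rank of the loss matrix. Recent sharp or nearly sharp bounds, for central moments [11] and the Jaccard loss [22], also concern targets determined by finitely many expectations. Every example in § 5 has infinite rank.

Our lower bounds use the method of flats [1, 9, 18], in the following form. Appendix B proves this version.

**Lemma 1.** *Suppose $\mathrm{elic}_{\rm cvx}(\Gamma)\le d$, and let $p=\sum_{i=1}^n\alpha_ip_i$ be a mixture with all $\alpha_i>0$. There are $g_i\in\mathbb R^d$ with $\sum\alpha_ig_i=0$ such that $\Gamma(p)\subseteq\Gamma(q)$ for every mixture $q=\sum\beta_ip_i$ with $\sum\beta_ig_i=0$. Moreover, if $r_1,\dots,r_s\in\Gamma(p)$ and the matrix $(L_{p_i}(r_j))$ has rank $s$, then $d\ge s-2$.*

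Finally, Chebyshev spaces and the extremal property of their quadrature rules, known as the Markov–Krein theorem, are classical [12]. They are used, for instance, to reduce the support of experimental designs [5]. That theory starts from a given Chebyshev space, whereas our task is to produce one from the loss.

## 3 Main Result

To see where $2m-1$ comes from, suppose every $L(\cdot,y)$ is a monic polynomial of degree $2m$. As in moment relaxations [15], let the learner report the first $2m-1$ moments of a random report. Among measures with those moments, the Gaussian quadrature rule has at most $m$ atoms and the smallest $2m$-th moment. It is therefore the best choice for every outcome simultaneously. The same reasoning works in any Chebyshev space.

**Proposition 1.** *Let $U$ be a Chebyshev space of dimension $2m$ that admits a continuous strictly $U$-convex function $f^*$. If every $L(\cdot,y)$ is $U$-convex, then $L$ has a lift of order $m$.*

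*Proof.* The first two steps are the Markov–Krein argument. Take a basis $1,u_1,\dots,u_{2m-1}$ of $U$, and put $\gamma=(u_1,\dots,u_{2m-1})$ and $C=\operatorname{conv}\gamma(\mathcal R)$.

Fix $z\in C$. The convex hull of the curve $(\gamma,f^*)$ is compact. Hence some $\nu_z$ minimizes $\nu(f^*)$ over finitely supported probability measures with $\nu(\gamma)=z$. If $\nu_z$ had $m+1$ atoms, we could place them at the even positions of a set $T$. Then $\nu_z-\epsilon c_T$ would be feasible and strictly better for small $\epsilon>0$. So $\nu_z$ has at most $m$ atoms.

Next, we claim that any finitely supported $c$ that annihilates $U$ and has at most $m$ negative atoms is a nonnegative combination of the $c_T$. Say that $c'$ *conforms* to $c$ if each nonzero mass of $c'$ has the sign of the corresponding mass of $c$. For $c\ne0$, choose a nonzero conforming annihilator $c'$ with minimal support. It has at least $2m+1$ atoms, since $U$ interpolates arbitrary values at $2m$ points. If it had more, we could move it along some $\pm c_T$ inside its support until a mass first vanished, contradicting minimality. Thus $c'=\alpha c_T$. Here $\alpha>0$, because $-c_T$ has $m+1$ negative atoms. Subtract from $c$ the largest multiple of $c'$ that preserves conformity, and the claim follows by induction on the size of the support.

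Apply the claim to $\mu-\nu_z$, where $\mu$ is any finitely supported probability measure with $\mu(\gamma)=z$. It gives
$$\nu_z(L(\cdot,y))=\min_{\mu(\gamma)=z}\mu(L(\cdot,y))\qquad\text{for every }y,$$
and the right side is convex in $z$. Finally, the claim writes $\nu_{\gamma(r)}-\delta_r$ as a nonnegative combination of the $c_T$. Its value on $f^*$ is at most zero, so $\nu_{\gamma(r)}=\delta_r$. □

We now give two conditions that make no reference to $U$. The *wells* of a function are the connected components of a sublevel set $\{r:f(r)\le t\}$.

**Condition 1.** *Every sublevel set of every $L_p$ has at most $m$ components.*

**Condition 2.** *Every union of $m$ disjoint closed subintervals of $\mathcal R$ of positive length is a sublevel set of some $L_p$.*

The first condition holds if no $L_p$ has more than $m$ local minimizers. The second says that the wells can be placed freely.

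Call a finitely supported signed measure $c$ *valid* if $c(1)=0$ and $c(f)\ge0$ for all $f\in\mathcal F$. A valid measure records that one random report is at least as good as another under every outcome.

**Lemma 2.** *Under Condition 2, every nonzero valid $c$ has atoms $t_0<\dots<t_{2m}$ with $(-1)^ic[t_i]>0$.*

*Proof.* Otherwise the positive atoms form at most $m$ runs in the ordered support. Cover them by $m$ disjoint closed intervals of positive length that avoid the negative atoms. Write their union as $\{f\le t\}$ with $f\in\mathcal F$. A negative atom exists because $c(1)=0$, so $c(f)=c(f-t)<0$, a contradiction. □

The structure theorem is next. It is sketched in § 4 and proved in Appendix A.

**Proposition 2.** *Under Conditions 1 and 2, there is a Chebyshev space $U$ of dimension $2m$ such that every member of $\mathcal F$ is $U$-convex, and some member is strictly $U$-convex.*

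**Theorem 2.** *If $L$ satisfies Conditions 1 and 2, then $L$ has a lift of order $m$, and*
$$\mathrm{elic}_{\rm cvx}(\Gamma)=2m-1 .$$

*Proof.* Propositions 1 and 2 give a lift $L'$ on $C=\operatorname{conv}\gamma(\mathcal R)$. This set has interior because $1,u_1,\dots,u_{2m-1}$ are linearly independent.

For the lower bound, choose $p_1,p_2,\dots$ so that the $L_{p_i}$ are dense in $\mathcal F$. Convex functions are differentiable almost everywhere, so at some interior point $z$ all the gradients $h_i=\nabla L'_{p_i}(z)$ exist.

Suppose some $v\neq0$ had $h_i\cdot v\ge0$ for all $i$. For small $\epsilon>0$, convexity would give $L'_{p_i}(z+\epsilon v)\ge L'_{p_i}(z)$ for all $i$. Then $\nu_{z+\epsilon v}-\nu_z$ would be a nonzero valid measure with at most $m$ positive atoms, contrary to Lemma 2.

Hence $0$ is interior to the convex hull of $h_1,\dots,h_n$ for some $n$. These vectors span $\mathbb R^{2m-1}$, and $\sum\alpha_ih_i=0$ for some strictly positive probability vector $\alpha$. Put $p=\sum\alpha_ip_i$. Then $z$ minimizes $L'_p$, so all atoms of $\nu_z$ lie in $\Gamma(p)$.

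Now take any convex surrogate of dimension $d$, and let $g_1,\dots,g_n$ come from Lemma 1. If $q=\sum\beta_ip_i$ is a mixture with $\sum\beta_ig_i=0$, then all atoms of $\nu_z$ lie in $\Gamma(q)$. Thus $z$ minimizes $L'_q$, and $\sum\beta_ih_i=0$. Given any $w\in\mathbb R^n$ with $\sum w_ig_i=0$, we may take $\beta$ proportional to $\alpha+\epsilon w$, and conclude that $\sum w_ih_i=0$. Every linear relation among the $g_i$ therefore holds among the $h_i$, so $d\ge2m-1$. □

Condition 1 counts local minima, but it is enough to count global ones. This follows from a way of producing ties, proved in Appendix B.

**Lemma 3.** *Delete $s-1$ interior points from $\mathcal R$, leaving intervals $W_1,\dots,W_s$, and fix $r_i\in W_i$. Suppose that for each nonempty $I\subseteq\{1,\dots,s\}$, some $L_{p_I}$ has a sublevel set that contains $\{r_i:i\in I\}$ and lies in $\bigcup_{i\in I}W_i$. Then $\Gamma(p)$ meets every $W_i$ for some mixture $p$ of the $p_I$.*

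**Corollary 1.** *If Condition 2 holds and $|\Gamma(p)|\le m$ for all $p$, then $\mathrm{elic}_{\rm cvx}(\Gamma)=2m-1$.*

*Proof.* Suppose a sublevel set contains points $r_1<\dots<r_{m+1}$ separated by $m$ points outside it. Delete those $m$ points. The sublevel set serves for the full index set in Lemma 3, and Condition 2 supplies the others. We obtain $m+1$ optimal reports, a contradiction. So Condition 1 holds. □

For $m=1$ both conditions are automatic, and we recover a version of Theorem 1 with a link in place of the weight.

**Corollary 2.** *If $\Gamma$ is single-valued with range $\mathcal R$, then one continuous, strictly monotone change of report makes every $L(\cdot,y)$ convex.*

*Proof.* Every singleton is a sublevel set, so the preceding argument gives Condition 1. Given $s<t$, take $f,g\in\mathcal F$ minimized at $s,t$ respectively. Some strict mixture $h$ of them has $h(s)=h(t)$. For $r<s$ we have $f(r)>f(s)$, and $g(r)\ge g(s)$ by Condition 1. Hence $h(r)>h(s)$, and the case $r>t$ is symmetric. Condition 1 now gives $\{h\le h(s)\}=[s,t]$, which is Condition 2. The required change of report is the function $\gamma$ of Proposition 1. □

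### 3.1 Without free placement

For $m\geq 2$, Condition 2 cannot be dropped.

**Theorem 3.** *For every $d$, some loss with finitely many outcomes satisfies Condition 1 with $m=2$ and has $\mathrm{elic}_{\rm cvx}(\Gamma)>d$.*

Smoothness provides a second source of Chebyshev spaces. Write $|\mathcal R|$ for the length of $\mathcal R$, and define
$$\delta=\inf_{p,\ t\in\mathbb R}\|L_p-t\|,\qquad \omega_j=\frac{|\mathcal R|^j}{j!}\sup_{r,y}|\partial_r^jL(r,y)| .$$

**Proposition 3.** *If each $L(\cdot,y)$ is $C^{2m+1}$ and $2\omega_{2m}+\omega_{2m+1}<\delta$, then $L$ has a lift of order $m$.*

The lift is exact, although the hypothesis says only that $L$ is well approximated by polynomials.

**Theorem 4.** *Let $\mathcal Y$ be a compact metric space, and let $\Omega\subseteq\mathbb C$ be an open set containing $\mathcal R$. Suppose $L$ extends continuously to $\Omega\times\mathcal Y$ and is holomorphic in its first argument. If no $L_p$ is constant on $\mathcal R$, then $L$ has a lift of finite order.*

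These three results are proved in Appendix B.

## 4 Proof Sketch and Intuition

We explain Proposition 2 on a finite grid $x_1<\dots<x_N$.

**One well.** No expected loss has a peak at the middle of three consecutive points. Since $\mathcal F$ is convex, a separating hyperplane turns this into one inequality valid for all $f\in\mathcal F$:
$$f(x_{j+1})\le\alpha_jf(x_j)+(1-\alpha_j)f(x_{j+2}).$$
Condition 2 forces $0<\alpha_j<1$. We can now space the grid points so that these inequalities express ordinary convexity. The stretching factors play the role of $1/\lambda$ in Theorem 1.

**Several wells.** Separation gives a valid measure on each window of $2m+1$ consecutive points. The functions annihilated by these measures solve a recurrence of order $2m$, so they form a space of the right dimension.

The solutions of such a recurrence may oscillate, however, so the space need not be Chebyshev. To exclude this, we add overlapping valid measures so that a chosen atom cancels, as in knot insertion for B-splines [3]. Each sum is again valid, so Lemma 2 forces its signs to alternate, which permits the next cancellation. In this way we reach every set of $2m+1$ grid points.

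**Passing to the interval.** Refining the grid could cause coefficients to vanish or the limit functions to jump. Either event would produce a nonzero valid measure with too few atoms, which Lemma 2 forbids. This is why no differentiability is needed.

## 5 Examples

**1. Exponential sums.** Let $P$ be a monic polynomial of degree $2m$ with distinct real roots, one of them zero. Let $\mathcal Y$ be a compact interval containing the roots in its interior, and put $L(r,y)=P(y)e^{ry}$.

Suppose $f=L_p-t$ took the signs $-,+,\dots,-$ at $2m+1$ points. By the mean value theorem applied to $e^{-br}f$, each factor $\partial_r-b$ leaves an alternation that is one shorter and has the same last sign. Then $P(\partial_r)f$ would be negative somewhere, whereas it equals $\mathbb E_p[P(Y)^2e^{rY}]$. This gives Condition 1.

For Condition 2, take $y_0<\dots<y_{2m}$ interlacing the roots, and a nonzero sum $\sum a_ie^{ry_i}$ vanishing at the $2m$ prescribed endpoints. By Descartes' rule of signs, the $a_i$ alternate, and these zeros are simple and are the only ones. Choosing $a_{2m}>0$ makes the sum a positive multiple of an expected loss with the required sublevel set. Hence $\mathrm{elic}_{\rm cvx}(\Gamma)=2m-1$.

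**2. The Gaussian kernel mode.** Let $\kappa$ be the standard normal density, $\mathcal R=\mathcal Y=[0,\ell]$, and $L(r,y)=-\kappa(r-y)$. This is the Welsch loss, and $\Gamma(p)$ is the set of global modes of $\kappa*p$.

Such mixtures have $O(\ell^2)$ local modes [6], and that order is attained [13, 16]. By Theorem 3, the count alone does not bound the dimension. Here the two do agree.

**Theorem 5.** *For the Gaussian kernel mode, $\mathrm{elic}_{\rm cvx}(\Gamma)=\Theta(\ell^2)$ as $\ell\to\infty$.*

*Proof.* For the upper bound, enlarge $\mathcal R$ to $[0,2\ell]$, which leaves $\Gamma$ unchanged. For large $\ell$, the function $\kappa*p$ has integral at least $1/3$ over $[0,\ell]$, and its value at $2\ell$ is at most $\kappa(\ell)$. Hence $\delta\ge1/(8\ell)$. Fourier inversion gives $|\kappa^{(j)}|\le\mathbb E|Z|^j\le\sqrt{j!}$, where $Z$ is standard normal. Therefore
$$\omega_j\le(4e\ell^2/j)^{j/2}\le2^{-j}\qquad\text{for }j\ge16e\ell^2 .$$
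Proposition 3 applies with $m=\lceil8e\ell^2\rceil$.

For the lower bound we perturb a flat density at frequencies of order $\ell$, in the spirit of [13, 16], and use Lemma 3 to obtain exact ties. Put
$$h=16\pi/\ell,\qquad s=\lfloor\ell^2/(64\pi)\rfloor,\qquad r_j=\ell/4+(2j-1)h\quad(1\le j\le s).$$
All $r_j$ lie in $[\ell/4,3\ell/4]$. Form the intervals $W_j$ by deleting the midpoints between consecutive $r_j$.

The function $\varphi(x)=\sin^2(\pi x/h)/(\pi x/h)^2$ equals $\mathbb E\cos(\xi x)$, where $\xi$ is triangular on $[-\ell/8,\ell/8]$. So $\chi(x)=\mathbb E[e^{\xi^2/2}\cos(\xi x)]$ satisfies $\kappa*\chi=\varphi$ and $|\chi|\le e^{\ell^2/128}$. With $\tau=e^{-\ell^2/128}/(2s)$, define
$$w_I(y)=1+\tau\sum_{j\in I}\chi(y-r_j)\in[\tfrac12,\tfrac32],\qquad F_I(r)=\int_0^\ell\kappa(r-y)w_I(y)\,dy .$$
Integrating over all of $\mathbb R$ instead would give $1+\tau\sum_{j\in I}\varphi(r-r_j)$. For $j\in I$ and large $\ell$, the Gaussian tail bound thus yields
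$$F_I(r_j)\ge1+\tau-\tfrac32e^{-\ell^2/32}\ge1+\tau/2 .$$
If $r\notin\bigcup_{j\in I}W_j$, then on either side of $r$ the points $r_j$ with $j\in I$ lie at distances at least $h,3h,5h,\dots$. Hence
$$F_I(r)\le1+\frac{2\tau}{\pi^2}\sum_{i\ge1}(2i-1)^{-2}=1+\tau/4 .$$
Lemma 3 applies to the distributions $p_I$ on $[0,\ell]$ with densities proportional to $w_I$. It gives a distribution $p$ with positive density and $s$ distinct optimal reports $r'_1,\dots,r'_s$.

The functions $\kappa(r'_j-\cdot)$ are linearly independent on $(0,\ell)$, so some matrix $(\kappa(r'_j-y_i))_{i,j\le s}$ is invertible. Decompose $p$ by conditioning on small disjoint intervals around the $y_i$ and on the remainder. The matrix in Lemma 1 then has rank $s$, so $\mathrm{elic}_{\rm cvx}(\Gamma)\ge s-2$. □

**3. Robust location.** Keep $\mathcal R=\mathcal Y=[0,\ell]$, and let $L(r,y)=\rho(r-y)$. The Cauchy loss $\rho(x)=\log(1+x^2)$ and the Geman–McClure loss $\rho(x)=x^2/(1+x^2)$ are holomorphic on $|\operatorname{Im}x|<1$. No $L_p$ is constant, since it extends analytically to $\mathbb R$ and stays below its limit at infinity. By Theorem 4, both losses have finite-dimensional convex surrogates.

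Tukey's biweight $\rho(x)=1-(1-x^2)_+^3$ has none when $\ell>2$. Subtract the constant $1$. For uniform $p$, every report in $[1,\ell-1]$ is optimal. Choose $1=r_1<\dots<r_s\le\ell-1$, cut $[0,\ell]$ at the points $r_i-1$, and let $p_i$ be uniform on the $i$-th piece. The matrix $(L_{p_i}(r_j))$ is triangular with nonzero diagonal, so Lemma 1 gives $\mathrm{elic}_{\rm cvx}(\Gamma)\ge s-2$ for every $s$. This parallels the negative result of Dearborn and Frongillo [4] for modal intervals.

## 6 Conclusion and future work

The convex elicitability of continuous real properties is the first case of a general pattern: $m$ freely placed wells cost exactly $2m-1$ dimensions. The same construction turns several multimodal estimation problems into convex ones, with no approximation and with the regret bound (1). Several questions remain.

**Weaker placement.** Suppose the sets $\Gamma(p)$ are exactly the nonempty sets of at most $m$ reports. Lemma 3 then gives Condition 1. For $m\ge2$, we do not know whether the dimension is bounded in terms of $m$.

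**Other kernels.** Theorem 4 relies on compactness. It would be useful to know how the dimension for the Cauchy loss grows with $\ell$.

**Computation and learning.** Our lifts come from separation arguments, and we have not bounded the cost of evaluating them. In regression, a lift also changes the hypothesis class, since the model now predicts generalized moments.

**Vector-valued reports.** Planar regions carry no Chebyshev spaces of dimension above one, so several wells in the plane will require another idea.

## A Proving Proposition 2

Assume Conditions 1 and 2. The letter $T$ always denotes a set of $2m+1$ reports. Let $D_T$ be the compact set of valid measures of norm one supported in $T$. By Lemma 2, each member of $D_T$ is nonzero at every point of $T$, with signs $+,-,\dots,+$.

**Claim 1.** *Each $D_T$ is nonempty.*

*Proof.* Write $T=\{t_0<\dots<t_{2m}\}$. By Condition 1, the convex set
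$$K=\{(f(t_i)-t)_{i=0}^{2m}:f\in\mathcal F,\ t\in\mathbb R\}$$
misses the open orthant $\{v:(-1)^iv_i<0\text{ for all }i\}$. The origin lies in the closure of this orthant, so separation gives a nonzero $c$ that is nonnegative on $K$. Since $t$ is arbitrary, $c(1)=0$. Thus $c/\|c\|\in D_T$. □

**Claim 2.** *On any finite grid $G$ of at least $2m+1$ reports, one can choose $c_T\in D_T$ for all $T\subseteq G$ so that their common kernel in $\mathbb R^G$ has dimension $2m$.*

*Proof.* Choose $c_T$ arbitrarily for the $|G|-2m$ windows of consecutive points. These measures are linearly independent, since their leftmost atoms differ. We construct all the others in their span, by induction on the number of grid points in $[\min T,\max T]$.

If $T$ is not a window, pick a grid point $x\notin T$ between its extremes. Put
$$T'=(T\cup\{x\})\setminus\{\max T\},\qquad T''=(T\cup\{x\})\setminus\{\min T\}.$$
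Both $c_{T'}$ and $c_{T''}$ have already been constructed. The positions of $x$ in $T'$ and $T''$ differ by one, so the two masses at $x$ have opposite signs. Hence
$$|c_{T''}[x]|\,c_{T'}+|c_{T'}[x]|\,c_{T''}$$
is valid and supported in $T$. It is nonzero at $\min T$, so we may normalize it to obtain $c_T$. □

**Claim 3.** *One can choose $c_T\in D_T$ for all $T\subseteq\mathcal R$ so that their common kernel $U$ in $\mathbb R^{\mathcal R}$ has dimension $2m$.*

*Proof.* Fix a set $S$ of $2m$ reports. For any choice $(c_T)\in\prod_TD_T$ and any $s\in S$, let $u_s$ be the indicator of $s$ on $S$, and put
$$u_s(x)=-\frac{c_{S\cup\{x\}}[s]}{c_{S\cup\{x\}}[x]}\qquad(x\notin S).$$
Every $u$ in the common kernel satisfies $u=\sum_su(s)u_s$. The kernel therefore has dimension $2m$ exactly when
$$c_T(u_s)=0\qquad\text{for all }T\text{ and }s.\tag{2}$$
The same equivalence holds on any grid containing $S$.

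The denominators never vanish, so each equation in (2) defines a closed subset of $\prod_TD_T$. Any finitely many of these equations involve only a finite grid containing $S$, and can be satisfied by Claim 2. The product is compact by Tychonoff's theorem, so all of them can be satisfied together. □

**Claim 4.** *Every $u\in U$ is continuous.*

*Proof.* Let $x_n\to x$ with $x_n\neq x$, and fix a set $S'$ of $2m-1$ reports other than $x$. For large $n$ put $c_n=c_{S'\cup\{x,x_n\}}$. Obtain $\bar c_n$ from $c_n$ by moving the mass at $x_n$ to $x$.

Members of $\mathcal F$ are continuous, so every limit point of $(\bar c_n)$ is valid. It has at most $2m$ atoms, so it is zero by Lemma 2. Thus $\bar c_n\to0$. Since $\|c_n\|=1$, it follows that $|c_n[x_n]|\to1/2$. Finally, $c_n(u)=0$ gives
$$c_n[x_n]\,\big(u(x_n)-u(x)\big)=-\bar c_n(u)\to0 .\qquad\square$$

*Proof of Proposition 2.* The space $U$ has dimension $2m$, consists of continuous functions, and contains the constants. If $u\in U$ vanishes on a set $S$ of $2m$ points, then $c_{S\cup\{x\}}(u)=0$ shows that it vanishes at every other $x$. So $U$ is a Chebyshev space, and the $c_T$ are its measures from § 2. Their validity says that every member of $\mathcal F$ is $U$-convex.

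Let $(L_{p_i})_{i\ge1}$ be dense in $\mathcal F$, and put $p=\sum_i2^{-i}p_i$. If $c_T(L_p)=0$, then $c_T$ vanishes on all of $\mathcal F$. Then $-c_T$ is valid, contrary to Lemma 2. Hence $L_p$ is strictly $U$-convex. □

## B Proving the Remaining Results

*Proof of Lemma 1.* Take a surrogate $(C,\psi,L')$ and a minimizer $z$ of $L'_p$. Extend each $L'_{p_i}$ by $+\infty$ outside $C$. The subdifferential of a finite sum of proper convex functions is the sum of their subdifferentials whenever the relative interiors of their domains meet [20, Theorem 23.8]. All domains here equal $C$, so there are $g_i\in\partial L'_{p_i}(z)$ with $\sum\alpha_ig_i=0$.

Let $Q$ be the polytope of probability vectors $\beta$ with $\sum\beta_ig_i=0$. For $\beta\in Q$ and $q=\sum\beta_ip_i$, the point $z$ minimizes $L'_q$, so $\psi(z)\in\Gamma(q)$. Fix $r\in\Gamma(p)$. The affine function $\beta\mapsto L_q(r)-L_q(\psi(z))$ is nonnegative on $Q$ and vanishes at the relative interior point $\alpha$. It therefore vanishes on $Q$, which gives $r\in\Gamma(q)$.

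For the last statement, let $\sum v_i=0$ and $\sum v_ig_i=0$. The reports $r_j$ tie at both $\alpha$ and $\alpha+\epsilon v$, so $\sum_iv_iL_{p_i}(r_j)$ does not depend on $j$. The matrix thus maps a subspace of codimension at most $d+1$ into a line, and its rank is at most $d+2$. □

*Proof of Lemma 3.* Write the given sublevel sets as $\{L_{p_I}\le t_I\}$. In the simplex with vertices $1,\dots,s$, assign $p_I$ to the barycenter of face $I$. Extend affinely over the barycentric subdivision to a map $x\mapsto p(x)$.

If $x$ lies in face $I$, then $p(x)=\sum_ja_jp_{I_j}$ with all $a_j>0$ and $I_1\subset\dots\subset I_k\subseteq I$. The function $\sum_ja_j(L_{p_{I_j}}-t_{I_j})$ is nonpositive at $r_i$ for $i\in I_1$, and positive outside $\bigcup_{i\in I}W_i$. So $\Gamma(p(x))\subseteq\bigcup_{i\in I}W_i$. In particular, no deleted point is ever optimal.

The sets $A_i=\{x:\Gamma(p(x))\cap\overline{W_i}\ne\emptyset\}$ are closed, and each face $I$ is covered by the $A_i$ with $i\in I$. By the Knaster–Kuratowski–Mazurkiewicz lemma [14], such sets have a common point $x$. Take $p=p(x)$. □

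*Proof of Theorem 3.* Let $d\geq1$ and $k=d(d+2)$. Choose a tournament on $\mathcal Y=\{1,\dots,N\}$ in which every set of at most $k$ players is beaten by some other player [7]. A random tournament works with positive probability once $N>k$ and $\binom Nk(1-2^{-k})^{N-k}<1$.

Put $\epsilon=1/(2dN)$, $B=8/\epsilon$, and $A=4B/\epsilon$. Define
$$v(i,y)=\begin{cases}-1&y=i,\\ \epsilon& i\text{ beats }y,\\ B&y\text{ beats }i.\end{cases}$$
Set $L(0,y)=0$ and $L(i,y)=A^iv(i,y)$, and interpolate linearly on $\mathcal R=[0,N]$.

*At most two wells.* Write $v_p(i)=\mathbb E_pv(i,Y)$, and call $i$ *low* if $v_p(i)<\epsilon/2$. Since $v_p(i)\ge-p_i+\epsilon(1-p_i)$, a low $i$ has $p_i>\epsilon/4$. If it also beats $j$, then $v_p(j)\ge-1+B\epsilon/4=1$. Of any two players one beats the other, so at most one index is low. Every other index satisfies
$$L_p(i)\ge A^i\epsilon/2>A^{i-1}B\ge L_p(i-1).$$
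Thus $L_p$ increases outside at most one unit interval, on which it is affine. Condition 1 holds with $m=2$.

*No surrogate of dimension $d$.* Let $p$ be uniform. Every player is beaten by someone, so $v_p(i)\ge(B-1)/N>0$ and $\Gamma(p)=\{0\}$. Suppose a surrogate exists. Lemma 1 gives $g_y\in\mathbb R^d$ with $\sum_yg_y=0$, such that $0\in\Gamma(q)$ whenever $\sum_yq_yg_y=0$.

Among the $g_y$, choose a basis of their span with maximal volume. By Cramer's rule, every $g_i$ has coordinates in $[-1,1]$ in this basis. For each basis vector $g_b$, the vector $-g_b/(N-1)$ is the average of the other $g_y$. By Carathéodory's theorem, it is a convex combination of at most $d+1$ of them.

Let $S$ collect the basis indices and the indices in these combinations, so that $|S|\le k$. For every $i$ we can write
$$-g_i=\sum_{y\in S}w_yg_y,\qquad w_y\ge0,\qquad \sum_yw_y\le dN .$$
Take $i$ beating all of $S$, and let $q$ be proportional to $\delta_i+\sum_yw_y\delta_y$. Then $\sum_yq_yg_y=0$, so $0\in\Gamma(q)$. But $v_q(i)$ is a positive multiple of $-1+\epsilon\sum_yw_y\le-1/2$. Hence $L_q(i)<L_q(0)$, a contradiction. □

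*Proof of Proposition 3.* Rescale so that $\mathcal R=[0,1]$, and put $k=2m$. The convex set $\mathcal F+\mathbb R$ lies at distance $\delta>0$ from the origin of $C(\mathcal R)$. By the Hahn–Banach theorem, there is a linear functional $\sigma$ of norm at most one with $\sigma(1)=0$ and $\sigma\ge\delta$ on $\mathcal F$.

For a polynomial $u$ of degree at most $k$, let $a(u)$ be its coefficient of $r^k$, and put
$$\Lambda(u)=a(u)+\tfrac12\sigma(u),\qquad U=\ker\Lambda .$$
If $u\ne0$ has $k$ zeros in $[0,1]$, then $\|u\|\le|a(u)|$, so $\Lambda(u)$ is nonzero and has the sign of $a(u)$. Hence $U$ is a Chebyshev space of dimension $k$, and it contains the constants.

Given $T=\{t_0<\dots<t_k\}$, let $I_Tf$ be the polynomial of degree at most $k$ interpolating $f$ on $T$. The measure $c(f)=\Lambda(I_Tf)$ is supported on $T$ and annihilates $U$. Applying the sign observation to the Lagrange polynomials shows that $(-1)^ic[t_i]>0$. So $c$ is a positive multiple of $c_T$.

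For $f=L(\cdot,y)$, the mean value theorem for divided differences gives $|a(I_Tf)|\le\omega_k$ and $\|f-I_Tf\|\le\omega_{k+1}$. Therefore
$$c(f)\ge-\omega_k+\tfrac12(\delta-\omega_{k+1})>0 .$$
Every $L(\cdot,y)$ is strictly $U$-convex, and Proposition 1 applies. □

*Proof of Theorem 4.* Choose $\eta>0$ so that the closed $\eta$-neighborhood of $\mathcal R$ lies in $\Omega$, and let $M$ bound $|L|$ there. Cut $\mathcal R$ into $J$ closed intervals of length at most $\eta/2$. On each piece, Cauchy's estimates give $\omega_j\le M2^{-j}$.

Each $L_p$ is analytic and nonconstant, so it is nonconstant on every piece. The functions $L_p$ are uniformly Lipschitz, so $p\mapsto L_p$ maps the weakly compact set $\Delta(\mathcal Y)$ continuously into $C(\mathcal R)$. Hence $\delta>0$ on every piece. For large $m$, Proposition 3 gives each piece a lift $(C_j,\nu^j)$ of order $m$, with loss $L'_j$.

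Let $C$ consist of the tuples $(t_j,t_jz_j)_{j\le J}$, where $t$ is a probability vector and $z_j\in C_j$. This set is convex and lies in an affine space of dimension $2mJ-1$. Assign to such a tuple the measure $\sum_jt_j\nu^j_{z_j}$. It has at most $mJ$ atoms, and every point mass occurs. Its loss $\sum_jt_jL'_j(z_j,y)$ is a sum of perspectives of convex functions, each taken to be zero at $t_j=0$, and so is convex on $C$. This is a lift of order $mJ$. □
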